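# The Cost of Symmetry Verified Classical Shadows from Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jnane et al. showed that a constant number of local symmetry generators can be verified by post-processing single-qubit classical shadows. We determine how far this can be extended. Consider any number of commuting Pauli checks of bounded weight $w$, with boundedly many on each qubit, and an $N$-qubit state that passes them all with probability at least $a$. The task is to predict every constant-weight Pauli observable of the verified state to accuracy $\epsilon$. We show that two rounds of single-qubit Pauli measurements suffice, with $\tilde O((a\epsilon)^{-3}\log N)$ shots. A single observable needs only the inverse square, but here the cube cannot be lowered uniformly in $w$: we construct checks for which every adaptive single-qubit protocol needs $\Omega((a\epsilon)^{-3+O(1/\log w)})$ shots in the worst case. If all measurements are chosen in advance, the optimal worst-case exponent is instead $\Theta(\log w)$. For geometrically local checks in a fixed dimension, the optimal exponent is $2$ and needs no adaptivity. Finally, one global parity check forces $\Omega(N^q)$ shots for observables of even weight $q$.

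## I. Introduction

Many quantum algorithms prepare states with known symmetries. Symmetry verification uses this knowledge to reduce noise, by replacing the prepared state $\rho$ with

$$\rho_{\rm sym}=\Pi\rho\Pi/\mathrm{Tr}(\Pi\rho),$$

where $\Pi$ projects onto the symmetric subspace [1,2]. Classical shadows address a different bottleneck. They predict many local observables from logarithmically many single-qubit measurement records [3].

Jnane, Steinberg, Cai, Nguyen and Koczor [4] combined the two techniques in two ways. The first measures the symmetries with entangling circuits and post-selects, which costs a factor $1/a$ when the acceptance probability is $a$. The second applies $\Pi$ in the post-processing of ordinary Pauli shadows. This avoids the extra gates, but its cost bound is exponential in the weight of the symmetry operators. Since products of local generators can have large weight, Ref. [4] restricts it to a constant number of generators.

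Other results leave this restriction in place. For *one* observable, sampling random elements of the symmetry group gives an overhead $a^{-2}$ for any number of generators [5,6], as in direct fidelity estimation [7]. The experiment must then be repeated for each observable. Logical shadow tomography [8] treats many observables, but uses entangling Clifford measurements on each code block, and its bound grows as $4^k$ for $k$ logical qubits. Virtual error detection [9] uses controlled gates. Symmetry-adjusted shadows [10] use symmetries to calibrate noise and do not estimate $\rho_{\rm sym}$.

In this work we ask what the best single-qubit protocol can achieve when *all* generators are verified and *all* Pauli observables of constant weight $q\ge2$ are predicted. The measurement bases may depend on the symmetries. The table summarises our answers, with $\eta=a\epsilon$. Upper bounds omit a factor $\log N$ and powers of $\log(1/\eta)$. Lower bounds are for the worst checks in each class and the worst state.

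| Commuting Pauli checks | Upper bound | Lower bound |
|---|---|---|
| Geometrically local | $\eta^{-2}$, one round | $\eta^{-2}$, adaptive |
| Weight $w$, bounded degree | $\eta^{-3}$, two rounds | $\eta^{-3+O(1/\log w)}$, adaptive |
| Weight $w$, bounded degree | $\eta^{-O(\log w)}$, one round | $\eta^{-\Omega(\log w)}$, one round |
| One global parity, $a=1/2$, $q$ even | $N^q\epsilon^{-2}$ [5,6] | $N^q\epsilon^{-2}$, adaptive |

The restriction on the number of generators can therefore be removed, whereas a restriction on their weight is necessary. In addition, a third overhead, $a^{-3}$, appears next to the familiar $a^{-1}$ and $a^{-2}$. It arises only when error mitigation and simultaneous prediction are combined. Our lower bounds concern states that are easy to verify with entangling gates, so they do not follow from general limits on error mitigation [11,12].

Section II defines the task. Section III gives the protocols and their guarantees, and Sec. IV gives the lower bounds. We describe applications in Sec. V and conclude in Sec. VI. The proofs are in the appendices.

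## II. Preliminaries: symmetry verified shadows

### A. Checks and syndromes

Let $S_1,\dots,S_m$ be commuting, nontrivial Hermitian Pauli operators on $N\ge2$ qubits, called *checks*. They are *$(w,\Delta)$-sparse* if each acts on at most $w$ qubits and each qubit belongs to at most $\Delta$ of them. For $B\subseteq[m]$ write $S_B=\prod_{j\in B}S_j$.

A *syndrome* is a set $x\subseteq[m]$. Let $\Pi_x$ project onto the states that violate exactly the checks in $x$, so that $\Pi=\Pi_\emptyset$, and put $\mu(x)=\mathrm{Tr}(\rho\Pi_x)$. Ignoring a set $F$ of checks gives the projector

$$\Pi[F]=\prod_{j\notin F}\frac{1+S_j}{2}=\sum_{x\subseteq F}\Pi_x=\mathop{\mathbb E}_{B\subseteq[m]\setminus F}S_B, \tag{1}$$

where $B$ is uniform.

Two qubits are adjacent if they share a check, and all distances refer to this graph. Let $V(R)$ be the largest size of a ball of radius $R$, so $V(R)\le(w\Delta)^R$. The checks have *growth dimension $d$* if $V(R)\le c_0(1+R)^d$ for a constant $c_0$. This includes geometrically local checks on a $d$-dimensional lattice.

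For a set $Q$ of qubits, $\mathrm{dist}(Q,j)$ is its distance to the support of $S_j$. Distances to the empty set are infinite. We write

$$F_T(Q)=\{j:\mathrm{dist}(Q,j)\in T\},\qquad \partial Q=F_{\{0\}}(Q),$$

and call $F_{\{s\}}(Q)$ the $s$th *shell* of $Q$.

### B. The prediction task

**Definition 1 (verified prediction).** The checks, an integer $q$, and parameters $a,\epsilon\in(0,1]$ and $\delta\in(0,1/2)$ are given. From copies of an arbitrary state with $\mathrm{Tr}(\Pi\rho)\ge a$, estimate $\mathrm{Tr}(O\rho_{\rm sym})$ to within $\epsilon$ for every Pauli string $O$ of weight at most $q$. All estimates must be correct together with probability at least $1-\delta$.

A *single-qubit protocol* measures $N_s$ copies one at a time, each with a POVM whose effects are tensor products of positive single-qubit operators. This allows arbitrary bases and feed-forward within a shot. In an *adaptive* protocol each POVM may depend on all earlier outcomes. In a *one-round* protocol all POVMs are chosen, possibly at random, before the first shot. A *two-round* protocol updates its choices once. Measurements are noiseless throughout.

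If $O$ anticommutes with a check, then $\Pi O\Pi=0$. We therefore consider only strings $O$ that commute with all checks. These satisfy

$$|\mathrm{Tr}(\rho O\Pi_x)|\le\mu(x). \tag{2}$$

Put $\eta=a\epsilon$ and $\zeta=\eta/4$. It suffices to estimate every $\mathrm{Tr}(\rho O\Pi)$ to within $\zeta$, including $O=1$. The ratios then have error at most $2\zeta/(a-\zeta)\le\epsilon$.

We also use the median of means bound [3]. Given $M$ random variables with second moments at most $\sigma^2$, a total of $O(\sigma^2\zeta^{-2}\log(M/\delta))$ independent joint samples suffices to estimate all their means to within $\zeta$, with probability $1-\delta$.

## III. Probed shadows

By Eq. (1), we would like to measure $OS_B$ for a random $B$. For different $O$ these long strings need conflicting bases. We avoid the conflict by scattering *probes* over the system and omitting a shell of checks around each one. This disconnects the probe from the rest of the string. The omitted checks cause a bias, which we remove afterwards.

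### A. Details of the protocol

We use a standard form of Richardson extrapolation with Chebyshev nodes (compare Ref. [13]).

**Lemma 1 (extrapolation).** For each integer $r\ge1$ there are nodes $t_0,\dots,t_r\in[1/(8r^2),1/2]$ and real weights $\beta_k$ with $\|\beta\|_1\le3$ such that

$$\Big|\sum_k\beta_kh(t_k)-h(0)\Big|\le3\cdot2^{-r}$$

for every polynomial $h$ bounded by $1$ on the complex unit disc.

The protocol takes an order $r$, a radius $R\ge1$, and real coefficients $c_T$ indexed by the *nonempty* sets $T\subseteq\{0,\dots,R-1\}$. It also takes a Pauli string $P$, called the *anchor*, which may be the identity. A qubit is *eligible* if its distance from the support of $P$ is at least $R$. Put $v=V(2R)$. One shot proceeds as follows.

- Draw $T$ with probability $|c_T|/\|c\|_1$ and $k$ with probability $|\beta_k|/\|\beta\|_1$. Set $p=t_k/(2v)$.
- Put each eligible qubit into the probe set $J$ independently with probability $p$. Give each probe a uniform letter from $\{X,Y,Z\}$, forming a string $\sigma_J$.
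- Draw a uniform subset $B$ of the checks outside $F_T(J)$.
- Measure each qubit in the basis given by its letter in $P\sigma_JS_B$, ignoring phases. Use $Z$ where the letter is the identity.

Consider an observable $O=PO'$ that commutes with all checks, where the support $Q$ of $O'$ consists of at most $q$ eligible qubits. A shot *matches* $O$ if $Q\subseteq J$, the letters on $Q$ form $O'$, and no other probe lies within distance $2R-2$ of $Q$. Given $k$, this has probability

$$\kappa=(p/3)^{|Q|}(1-p)^z,$$

where $z$ counts the eligible qubits outside $Q$ within that distance. For a matching shot define

$$B'=\{j\in B:\mathrm{dist}(J\setminus Q,j)>\max T\}.$$

**Lemma 2 (probed shadows).** A matching shot determines the value $y=\pm1$ of $OS_{B'}$. Set $\hat o=\|c\|_1\|\beta\|_1\,\mathrm{sign}(c_T\beta_k)\,y/\kappa$ for matching shots and $\hat o=0$ otherwise. Then, for every state $\rho$,

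$$\Big|\mathbb E\hat o-\sum_Tc_T\mathrm{Tr}\big(\rho O\,\Pi[F_T(Q)]\big)\Big|\le3\|c\|_12^{-r}, \tag{3}$$

$$\mathbb E\hat o^2\le9\|c\|_1^2\,(64vr^2)^q. \tag{4}$$

Neither bound depends on the number of checks. From the viewpoint of $O$, the other probes erase checks at random, and we extrapolate their density to zero. Undoing erasures through bounded analytic functions is an idea from population recovery [14,15], a problem that Ref. [16] connected to Pauli channel learning.

### B. Rigorous performance guarantees

Lemma 2 leaves the shells around $Q$ unverified. In one round, we can cancel the resulting bias by choosing the coefficients $c_T$.

**Theorem 1 (one round).** For $(w,\Delta)$-sparse checks, one round of single-qubit Pauli measurements solves verified prediction with

$$N_s=O\big(\eta^{-4-2q\log_2(w\Delta)}\log(N/\delta)\big).$$

If the checks also have growth dimension $d$, then one round suffices with

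$$N_s=O\big(\eta^{-2}\log^{(3d+2)q}(2/\eta)\log(N/\delta)\big).$$

The constants depend only on $q,w,\Delta$ and, in the second bound, on $d,c_0$.

A second round removes the dependence of the exponent on the geometry. With $R=1$, only syndromes contained entirely in $\partial Q$ bias the estimate. At most $O(1/\eta)$ syndromes are likely enough to matter, and we can locate them first.

**Theorem 2 (two rounds).** For $(w,\Delta)$-sparse checks, two rounds of single-qubit Pauli measurements solve verified prediction with

$$N_s=O\big(\eta^{-3}\log^{2q}(2/\eta)\log(N/\delta)\big).$$

The constant depends only on $q,w,\Delta$.

### C. The two-round algorithm

A set $U$ of at most $q$ qubits is *attached* to a syndrome $x$ if every connected component of $U$ is touched by a check in $x$. Put $\tau=\zeta\,2^{-q-q\Delta}/3$.

**Algorithm 1.**

1. Measure $S_B$ qubit by qubit for uniformly random $B\subseteq[m]$. Estimate $\mu(x)$ to within $\tau/2$ for all $|x|\le q\Delta$, by averaging $(-1)^{|B\cap x|}$ times the outcome. Let $\mathcal H$ contain the syndromes whose estimates are at least $\tau$. Abort if $|\mathcal H|>2/\tau$.

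2. Let $\mathcal U$ consist of $\emptyset$ and all sets attached to a member of $\mathcal H$. For every anchor with support $U\in\mathcal U$, collect probed shadows with $R=1$ and $c_{\{0\}}=1$. For every $O$ of weight at most $q$ with support $W\supseteq U$, use the anchor that agrees with $O$ on $U$ to estimate
$$u(O,U)=\mathrm{Tr}\big(\rho O\,\Pi[\partial(W\setminus U)]\big)$$
to within $\zeta/(2\cdot3^q)$. Call the estimate $\hat u(O,U)$.

3. Let $W_1,\dots,W_l$ be the connected components of $W$, and put $W_I=\bigcup_{i\in I}W_i$. Estimate $\mathrm{Tr}(\rho O\Pi)$ by
$$\sum_{I\subseteq[l]:\,W_I\in\mathcal U}\ \sum_{I'\subseteq I}(-1)^{|I|+|I'|}\,\hat u(O,W_{I'}). \tag{5}$$

For fixed $q,w,\Delta$, the classical work is polynomial in $N$ and $N_s$.

## IV. Lower bounds

### A. Sparse checks on a tree

Take a complete $b$-ary tree of depth $R\ge1$, with $b^R$ leaves, and place two qubits on every edge. For each vertex $u$, define $g_u$ to act on all incident edges, as $XX$ if $u$ has even depth and as $ZZ$ if it has odd depth. These operators commute.

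The *tree checks* are the $g_u$ at internal vertices, including the root. They define a $(2b+2,2)$-sparse CSS code. The operators $g_\ell$ at the leaves are weight-two observables that commute with all checks.

We construct states in which the verified value of $g_\ell$ shows up only in products of $g_\ell$ with *every* check on its path to the root. A single-qubit measurement can follow such a path for only one leaf at a time. Hiding a signal of size $\eta$ in this way uses probability of order $2^R\eta$, while the tree offers $b^R$ places to hide it.

In the next two theorems, $q\ge2$, $a\le1/2$, $\epsilon\le1/3$ and $\delta=1/3$.

**Theorem 3 (adaptive protocols).** If $12\eta(2b)^R\le1$, every adaptive single-qubit protocol for verified prediction with the tree checks needs

$$N_s\ge\frac{(b/4)^R}{72\,\eta^2}. \tag{6}$$

In particular, for $b\ge4$ and $\eta\le1/(24b)$, there is a tree with $N=O(1/\eta)$ qubits on which

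$$N_s=\Omega_b\big(\eta^{-3+3/\log_2(2b)}\big).$$

No exponent smaller than $3$ can therefore replace that of Theorem 2 for all $w$. This holds at fixed $\epsilon$ as $a\to0$, and at fixed $a$ as $\epsilon\to0$. The case $b=R=1$ is one check on two qubits and gives $N_s\ge1/(288\eta^2)$. The second exponent in Theorem 1 is thus optimal too.

**Theorem 4 (one-round protocols).** If $12\eta\,2^R\le1$, every one-round single-qubit protocol for verified prediction with the tree checks needs $N_s\ge b^R$. In particular, for $b\ge2$ and $\eta\le1/24$, there is a tree with $\log N=O_b(\log(1/\eta))$ on which

$$N_s\ge(24\eta)^{-\log_2b}.$$

Together with Theorem 1, this shows that the optimal one-round exponent is $\Theta(\log w)$ for fixed $q,\Delta\ge2$. A single update of the measurement bases can save an arbitrarily large power of $1/a$.

### B. A global parity check

**Theorem 5 (parity).** Let the only check be $Z^{\otimes N}$, and let $2\le q\le N$ be even. For $a=1/2$, $\epsilon\le1/6$ and $\delta=1/3$, every adaptive single-qubit protocol for verified prediction needs

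$$N_s\ge\frac{2}{81\epsilon^2}\binom Nq.$$

For this symmetry and fixed $q$, estimating the observables separately is optimal up to a logarithm.

All three proofs compare a null hypothesis with many alternatives, as in Refs. [17,18]. Theorem 5 is a short application of that method. The new ingredient in Theorems 3 and 4 is Lemma 4 in Appendix C.

## V. Applications

**Local fermionic encodings and small codes.** Reference [4] suggests verifying a constant number of generators of a Majorana loop encoding [19] or of small code blocks. Both have bounded growth dimension. Theorem 1 verifies all their generators with $\tilde O(\eta^{-2}\log N)$ shots. For $k$ blocks of fixed size, it also avoids the factor $4^k$ and the entangling measurements of Ref. [8]. That result covers logical Pauli operators of any weight, whereas ours covers constant weight.

**Probabilistic error cancellation.** Suppose the density matrix $\rho$ is available only through a quasiprobability decomposition of norm $\|g\|_1$, as in the PEC shadows of Ref. [4]. Multiply each single-shot estimator by $\|g\|_1$ and by the sampled sign. The means are unchanged, and our bounds on ranges and second moments do not depend on the measured state. Theorems 1 and 2 therefore hold with an extra factor $\|g\|_1^2$.

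## VI. Discussion and Conclusion

Single-qubit measurements can verify any sparse family of Pauli checks while keeping the logarithmic scaling of classical shadows. The cost is a power of the inverse acceptance probability. In the worst case, the exponent is $2$ on lattices, approaches $3$ for general sparse checks as their weight grows, and is $\Theta(\log w)$ without adaptivity.

These are asymptotic statements, and we have not optimised constants or logarithmic factors. The acceptance probability itself usually decays exponentially with the expected number of faults. Our hard states have strongly correlated syndromes, so particular noise models may be cheaper. Algorithm 1 benefits from this automatically, since its second round has only $O(1+|\mathcal H|)$ anchors.

We have not determined the exact adaptive exponent at a fixed weight $w$. It lies between $3-O(1/\log w)$ and $3$.

## Appendix A: Details of probed shadows

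### 1. Extrapolation (Lemma 1)

Take the $r+1$ extremal points of the Chebyshev polynomial of degree $r$, rescaled to $[1/(8r^2),1/2]$. Let $\beta_k$ be the Lagrange weights for evaluation at $0$.

Since $0$ lies outside the interval, these weights alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Hence $\|\beta\|_1$ equals the absolute value of that polynomial at $0$:

$$\|\beta\|_1=\cosh\Big(2r\,\mathrm{artanh}\frac1{2r}\Big)\le\cosh(4/3)<3.$$

The rule is exact up to degree $r$. By Cauchy's estimate, the coefficients of $h$ have modulus at most $1$. Its terms of degree above $r$ therefore sum to at most $2^{-r}$ in modulus at every node. ∎

### 2. Bias and variance (Lemma 2)

**Lemma 3.** Let $A_1,\dots,A_n$ be subsets of a finite set, each of size at most $v$. Include every element in a random set independently with probability $p$, and let $h(p)$ be the probability that it meets every $A_i$. The polynomial $h$ satisfies $|h(p)|\le1$ for complex $|p|\le1/(2v)$.

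*Proof.* We use induction on $n$. For $n=0$ we have $h=1$. Otherwise, order $A_1$ and condition on its first selected element. This gives

$$h(p)=\sum_{i=1}^{|A_1|}p(1-p)^{i-1}h_i(p),$$

where each $h_i$ is a polynomial of the same kind for fewer sets. Thus $|h(p)|\le v|p|(1+|p|)^v\le e^{1/2}/2<1$. ∎

*Proof of Lemma 2.* Fix a matching shot. Put $J'=J\setminus Q$ and $s=\max T\le R-1$. Let $L$ be the set of qubits within distance $s$ of $J'$.

*Readout.* No check in $B$ has $\mathrm{dist}(J',j)=s$. Indeed, $s\in T$, so such a check would need $\mathrm{dist}(Q,j)<s$. The distance between $Q$ and $J'$ would then be at most $2s\le2R-2$, which a match excludes.

Every check in $B\setminus B'$ is therefore at distance at most $s-1$ from $J'$, and so is supported inside $L$. The string $\sigma_{J'}$ is also supported inside $L$. The operators $P$, $O'$ and $S_{B'}$ are all supported outside $L$. Outside $L$, the measured letters are thus exactly those of $OS_{B'}$. The value of this Hermitian operator is a known sign times a product of outcomes.

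*Bias.* If $\mathrm{dist}(J',j)>s$, then $j\in F_T(J)$ exactly when $j\in F_T(Q)$. Consequently $B'$ is uniform among the subsets of checks outside

$$F_T(Q)\cup\{j:\mathrm{dist}(J',j)\le s\}.$$

Conditional on $T$, $k$ and a match, $J'$ contains each eligible qubit at distance more than $2R-2$ from $Q$ independently with probability $p$. Equation (1) gives

$$\mathbb E[y\mid T,k,\text{match}]=\sum_x\mathrm{Tr}(\rho O\Pi_x)\,h_{x,T}(p).$$

Here $h_{x,T}(p)$ is the probability that every check in $x\setminus F_T(Q)$ has a member of $J'$ within distance $s$.

At most $V(s+1)\le v$ qubits lie within distance $s$ of a check. By Lemma 3, the polynomial $t\mapsto h_{x,T}(t/(2v))$ is bounded by $1$ on the unit disc. Its value at $0$ is $1$ if $x\subseteq F_T(Q)$ and $0$ otherwise. Moreover,

$$\mathbb E\hat o=\sum_Tc_T\sum_x\mathrm{Tr}(\rho O\Pi_x)\sum_k\beta_k\,h_{x,T}\big(t_k/(2v)\big).$$

Lemma 1, Eq. (2) and $\sum_x\mu(x)=1$ now give Eq. (3).

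*Second moment.* We have $z\le qv$, $pv\le1/4$ and $p\ge1/(16vr^2)$. Hence

$$\kappa\ge(p/3)^q(3/4)^q\ge(64vr^2)^{-q}.$$

Since $\mathbb E[\hat o^2\mid k]=\|c\|_1^2\|\beta\|_1^2/\kappa$, Eq. (4) follows. ∎

## Appendix B: Proofs of performance guarantees

### 1. One round (Theorem 1)

We use the identity as anchor. Suppose the coefficients satisfy

$$\Big|\sum_{T\supseteq Y,\ T\ne\emptyset}c_T-\mathbf 1[Y=\emptyset]\Big|\le\zeta/2\quad\text{for all }Y\subseteq\{0,\dots,R-1\}. \tag{7}$$

Then $\sum_Tc_T\Pi[F_T(Q)]$ is within $\zeta/2$ of $\Pi$ in operator norm. To see this, consider a syndrome $x$. If it contains a check outside the first $R$ shells, both operators vanish on it. Otherwise, apply Eq. (7) to the set $Y$ of shells that $x$ meets.

Let $A\ge\max(1,\|c\|_1)$ and take $r=\lceil\log_2(12A/\zeta)\rceil$, so that the bias in Eq. (3) is at most $\zeta/4$. There are at most $(3N+1)^q$ observables. Median of means with accuracy $\zeta/4$ solves the task with

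$$N_s=O\big(A^2\,V(2R)^q\,r^{2q}\,\eta^{-2}\log(N/\delta)\big). \tag{8}$$

*General sparse checks.* Choose $R=\lceil\log_2(2/\zeta)\rceil$ and $c_T=-(-1/2)^{|T|}$. Summing over all $T\supseteq Y$, including the empty set when $Y=\emptyset$, gives

$$\sum_{T\supseteq Y}(-1/2)^{|T|}=(-1)^{|Y|}2^{-R}.$$

This proves Eq. (7). Insert $A=(3/2)^R$ and $V(2R)\le(w\Delta)^{2R}$ into Eq. (8). The first bound follows, because $2+2\log_2(3/2)<4$ leaves room to absorb $r^{2q}$.

*Growth dimension $d$.* Take nodes $t'_k$ and weights $\beta'_k$ from Lemma 1 at order $r'=\lceil\log_2(12/\zeta)\rceil$. Choose $R=8r'^3$ and

$$c_T=\sum_k\beta'_k\,(t'_k)^{|T|}(1-t'_k)^{R-|T|}.$$

Then $\|c\|_1\le3$, and the sum in Eq. (7) equals

$$\sum_k\beta'_k(t'_k)^{|Y|}-\mathbf 1[Y=\emptyset]\sum_k\beta'_k(1-t'_k)^R.$$

By Lemma 1, this differs from $\mathbf 1[Y=\emptyset]$ by at most $3\cdot2^{-r'}+3e^{-r'}\le\zeta/2$. Equation (8) with $A=3$ and $V(2R)=O(\log^{3d}(2/\eta))$ gives the second bound. ∎

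### 2. Two rounds (Theorem 2)

*First round.* The estimators in step 1 are unbiased, since $\Pi_x=\mathbb E_B(-1)^{|B\cap x|}S_B$. They take values $\pm1$, and there are at most $(N\Delta+1)^{q\Delta}$ of them. By Hoeffding's inequality, $O(\tau^{-2}\log(N/\delta))$ shots give the required accuracy with probability $1-\delta/2$.

On this event, every $x\in\mathcal H$ has $\mu(x)\ge\tau/2$, so the algorithm does not abort. Every other syndrome of size at most $q\Delta$ has $\mu(x)\le3\tau/2$.

*Second round.* A set attached to $x\in\mathcal H$ can be listed so that each qubit either belongs to a check in $x$ or is adjacent to an earlier qubit. There are at most $2qw\Delta$ choices at each step. Hence

$$|\mathcal U|\le1+|\mathcal H|(2qw\Delta+1)^q=O(1/\eta).$$

Each $U\in\mathcal U$ supports at most $3^q$ anchors. For $R=1$, all qubits outside $U$ are eligible, and the quantity estimated in Eq. (3) is $u(O,U)$.

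There are at most $2^q(3N+1)^q$ pairs $(O,U)$. By Lemma 2 with $r=O(\log(2/\eta))$, all estimates have the required accuracy with probability $1-\delta/2$ after

$$O\big(\eta^{-2}\log^{2q}(2/\eta)\log(N/\delta)\big)$$

shots per anchor. This gives the stated total.

*Reconstruction.* The sets $\partial W_i$ are disjoint, because a check touching two components would join them. Define

$$\Lambda_I=\sum_{I'\subseteq I}(-1)^{|I'|}\,\Pi[\partial(W\setminus W_{I'})].$$

By inclusion–exclusion, $\Lambda_I$ projects onto the syndromes $x\subseteq\partial W$ that meet $\partial W_i$ for every $i\in I$. A second inclusion–exclusion gives

$$\Pi=\sum_{I\subseteq[l]}(-1)^{|I|}\Lambda_I.$$

If $W_I\in\mathcal U$, then $W_{I'}\in\mathcal U$ for all $I'\subseteq I$. Every estimate in Eq. (5) is therefore available. There are at most $3^q$ terms, so their total error is at most $\zeta/2$.

Now suppose $W_I\notin\mathcal U$. The set $W_I$ is attached to every syndrome in $\Lambda_I$, so none of these syndromes is in $\mathcal H$. There are at most $2^{q\Delta}$ of them, each of size at most $q\Delta$. By Eq. (2), the terms omitted from Eq. (5) contribute at most

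$$2^q\cdot2^{q\Delta}\cdot3\tau/2=\zeta/2.$$

The total error is at most $\zeta$. ∎

## Appendix C: Proofs of lower bounds

### 1. Product effects on the tree

Let $\mathcal I$ be the set of internal vertices and $o$ the root. For a leaf $\ell$, let $\Gamma_\ell$ be the $R$ internal vertices on its path to the root.

For a vertex set $B$, put $g_B=\prod_{u\in B}g_u$. On an edge $e$ it acts as $1$, $XX$, $ZZ$ or $-YY$, one for each of the four possible intersections $B\cap e$. In particular, $g_B$ is traceless unless $B$ is empty. The maximally mixed state with syndrome $x\subseteq\mathcal I$ is

$$\omega_x=2^{-N}\sum_{B\subseteq\mathcal I}(-1)^{|B\cap x|}g_B.$$

Define the traceless operators

$$D_\ell=2^{-R}g_\ell\sum_{x\subseteq\Gamma_\ell}(-1)^{|x|}\omega_x=2^{-N}\sum_{\Gamma_\ell\subseteq B\subseteq\mathcal I}g_{B\cup\{\ell\}}. \tag{9}$$

**Lemma 4.** If $E$ is a tensor product of positive single-qubit operators, then

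$$\sum_\ell|\mathrm{Tr}(ED_\ell)|\le\min\{\mathrm{Tr}(E\omega_\emptyset),\ \mathrm{Tr}(E\omega_{\{o\}})\}.$$

*Proof.* Up to a nonnegative factor, $E$ acts on an edge as $(1+\vec n\cdot\vec\sigma)\otimes(1+\vec n'\cdot\vec\sigma)$ with $|\vec n|,|\vec n'|\le1$. Only its coefficients of $1$, $XX$, $YY$ and $ZZ$ enter the claim. By Cauchy–Schwarz,

$$|n_xn'_x|+|n_yn'_y|+|n_zn'_z|\le1.$$

The edge factor can therefore be replaced by a convex combination of the six operators $1\pm XX$, $1\pm YY$ and $1\pm ZZ$. This is the octahedron of separable Bell-diagonal states [20]. For each of the two inequalities, the left side is convex in $E$ and the right side is linear. It suffices to treat

$$E=\bigotimes_e(1\pm\sigma_e\otimes\sigma_e),\qquad\sigma_e\in\{X,Y,Z\}.$$

Put $f(B)=2^{-N}\mathrm{Tr}(Eg_B)\in\{0,\pm1\}$, and call $B$ *visible* if $f(B)\ne0$. The letter $\sigma_e$ selects one nonempty subset of the endpoints of $e$. A set $B$ is visible exactly when every $B\cap e$ is empty or equal to the selected subset. This has three consequences.

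(i) Any union of connected components of a visible set is visible.

(ii) Two visible sets containing a vertex $u$ agree on every edge at $u$. By iteration, they have the same connected component at $u$.

(iii) No edge touches two disjoint visible sets. Their union is therefore visible, and its value of $f$ is the product of theirs.

Suppose $\mathrm{Tr}(ED_\ell)\ne0$ for some $\ell$, since otherwise there is nothing to prove. One of the sets in Eq. (9) is then visible. Its component $C$ at the root contains $\Gamma_\ell$ and $\ell$, and no other leaf. By (ii), every visible set containing the root has this same component. Hence $\mathrm{Tr}(ED_{\ell'})=0$ for all $\ell'\ne\ell$.

A visible set $B'\subseteq\mathcal I$ is disjoint from $C$. Otherwise (i) and (ii) would force it to contain $\ell$. By (i)–(iii), the map $B'\mapsto B'\cup C$ is a bijection from the visible subsets of $\mathcal I$ to the visible sets in Eq. (9). Thus

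$$\mathrm{Tr}(ED_\ell)=f(C)\sum_{B'\subseteq\mathcal I}f(B')=\pm\mathrm{Tr}(E\omega_\emptyset).$$

No visible $B'\subseteq\mathcal I$ contains the root, so $\mathrm{Tr}(E\omega_{\{o\}})=\mathrm{Tr}(E\omega_\emptyset)\ge0$. ∎

### 2. Adaptive protocols (Theorem 3)

We use the following standard testing argument.

**Lemma 5.** Let $\rho_0,\dots,\rho_K$ be states and let $0<\theta\le1/2$. Suppose that for every product effect $E$,

$$\mathrm{Tr}(E\rho_\ell)=(1+u_\ell(E))\,\mathrm{Tr}(E\rho_0),\qquad\sum_{\ell=1}^Ku_\ell(E)^2\le\theta^2.$$

If the record of one adaptive single-qubit protocol distinguishes $\rho_0$ from each $\rho_\ell$ with success probability $2/3$, then $N_s\ge2K/(9\theta^2)$.

*Proof.* Condition on any history. Under $\rho_0$, the next outcome satisfies $\mathbb Eu_\ell=0$. Also, $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. The chain rule for the laws $\mathbb P_\ell$ of the record gives

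$$\sum_\ell\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le N_s\theta^2.$$

Each total variation distance is at least $1/3$. By Pinsker's inequality, each divergence is at least $2/9$. ∎

*Proof of Theorem 3.* Put $\lambda=3\eta$ and $K=b^R$. The assumptions give $\lambda\le a$ and $\lambda K2^R\le1/4$. Define

$$\rho_0=a\,\omega_\emptyset+a'\omega_{\{o\}}+\lambda\sum_\ell\ \sum_{\emptyset\ne x\subseteq\Gamma_\ell}\omega_x,\qquad\rho_\ell=\rho_0+\lambda2^RD_\ell, \tag{10}$$

where $a'$ normalises the trace. Then $a+a'\ge3/4$, so $a'>0$.

For each $x\subseteq\Gamma_\ell$, the coefficient of $\omega_x$ in $\rho_0$ is at least $\lambda$, and $(1\pm g_\ell)\omega_x\ge0$. Hence $\rho_\ell$ is a state.

All these states have acceptance probability exactly $a$. The verified value of $g_\ell$ is $0$ in $\rho_0$ and $\lambda/a=3\epsilon$ in $\rho_\ell$. A successful protocol therefore distinguishes $\rho_0$ from each $\rho_\ell$.

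By Lemma 4,

$$\mathrm{Tr}(E\rho_0)\ge\tfrac34\sum_\ell|\mathrm{Tr}(ED_\ell)|.$$

Lemma 5 applies with $\theta=\frac43\lambda2^R=4\eta2^R\le1/3$, and yields Eq. (6).

For the last claim, take the largest admissible $R$, so that $(2b)^R>1/(24b\eta)$. Then use

$$(b/4)^R=\big((2b)^R\big)^{1-3/\log_2(2b)}.$$

The number of qubits is at most $4b^R=O(1/\eta)$. ∎

### 3. One-round protocols (Theorem 4)

A one-round protocol cannot react to the location of the errors, so the null state may depend on the leaf. Define $\rho_{0,\ell}$ as in Eq. (10), keeping only the term $\ell$ of the outer sum and adjusting $a'$. Put $\rho_\ell=\rho_{0,\ell}+\lambda2^RD_\ell$.

Since $\lambda2^R\le1/4$, both are states with acceptance probability $a$. Their verified values of $g_\ell$ are again $0$ and $3\epsilon$.

Fix a POVM $\{E\}$ with product effects. By Lemma 4, the total variation distances between its outcome laws on these pairs sum to

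$$\frac{\lambda2^R}{2}\sum_E\sum_\ell|\mathrm{Tr}(ED_\ell)|\le\frac18\sum_E\mathrm{Tr}(E\omega_\emptyset)=\frac18.$$

Condition on the protocol's choice of POVMs, use subadditivity over the shots, and average over that choice. The distances between the complete records then sum to at most $N_s/8$. Each must be at least $1/3$, so $N_s\ge8b^R/3$.

The largest admissible $R$ satisfies $2^R>1/(24\eta)$, and $N\le4b^R$. This gives the last claim. ∎

### 4. Parity (Theorem 5)

Let $S=Z^{\otimes N}$ and $\rho_0=2^{-N}1$. For every set $Q$ of $q$ qubits, put

$$\rho_Q=2^{-N}(1+3\epsilon X_QS),\qquad X_Q=\prod_{i\in Q}X_i.$$

Since $q$ is even, $X_Q$ commutes with $S$ and $\rho_Q$ is a state. All these states have acceptance probability $1/2$. The verified value of $X_Q$ is $0$ in $\rho_0$ and $3\epsilon$ in $\rho_Q$.

For a product effect with Bloch vectors $\vec n_i$,

$$\sum_Qu_Q^2=9\epsilon^2\sum_Q\prod_{i\in Q}n_{i,y}^2\prod_{i\notin Q}n_{i,z}^2\le9\epsilon^2\prod_i(n_{i,y}^2+n_{i,z}^2)\le9\epsilon^2.$$

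Apply Lemma 5 with $\theta=3\epsilon$ and $K=\binom Nq$. ∎
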